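\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{set}[thm]{Setting}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\rd}{\rr^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal constants for the empirical measure]
{The empirical measure in expected Wasserstein distance: optimal Euclidean constants for large exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best constant in the non asymptotic bound of $\E[W_p^p(\mu_N,\mu)]$ by the $q$-th moment of a law
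$\mu$ on the Euclidean space $\rd$. It is exactly $2^{p-1}$, in every dimension, if $p$ exceeds an absolute constant
and $p,q$ avoid exponentially thin neighborhoods of their critical values. It is also $2^{p-1}$ for any $q>p>2$
once $d$ is large. For large $p$ with $2p\geq d+1$, we find the worst laws on a ball for each sample size:
they are carried by two antipodal points.
\end{abstract}

\subjclass[2010]{60F25, 65C05}
\keywords{Empirical measure, Optimal transportation, Sharp constants}
\maketitle

\section{Introduction}

Fix $d\geq 1$ and a law $\mu\in\cP(\rd)$. Given independent random variables $X_1,X_2,\dots$ with law $\mu$,
we write $\mu_N=N^{-1}\sum_{i=1}^N\delta_{X_i}$. The norm $|\cdot|$ is always the Euclidean one.
We denote by $\cT_p(\nu,\mu)$ the infimum of $\int|x-y|^p\xi(\dd x,\dd y)$ over the couplings $\xi$ of $\nu$ and $\mu$,
and we put $\cM_q(\mu)=\int|x|^q\mu(\dd x)$. For $q\geq p>0$, let
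$$
\gamma_0=\min\Big\{\frac12,\frac pd\Big\},\qquad \gamma=\min\Big\{\gamma_0,1-\frac pq\Big\},\qquad
q_*=\frac p{1-\gamma_0}.
$$
When $p\neq d/2$ and $q\neq q_*$, Fournier-Guillin \cite{fg}, extending Dereich-Scheutzow-Schottstedt \cite{dss},
showed that there is a finite $C_{d,p,q}$ such that
\begin{equation}\label{FG}
\E[\cT_p(\mu_N,\mu)]\leq C_{d,p,q}\,[\cM_q(\mu)]^{p/q}N^{-\gamma}\qquad\hbox{for all $\mu\in\cP(\rd)$ and all $N\geq1$}.
\end{equation}
We call $C^*_{d,p,q}$ the smallest admissible constant.

\vip

Fournier \cite{f} gave explicit values for $C_{d,p,q}$ in all the regimes and discussed how far they might be from optimal.
For laws on the unit ball, his constant tends to $8^p$ as $d\to\infty$, whereas the lower bound that he derives
from random quantization tends to $1$. There is another, obvious, lower bound: with $N=1$ and
$\mu=(\delta_e+\delta_{-e})/2$, where $|e|=1$, one finds
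\begin{equation}\label{low}
C^*_{d,p,q}\geq 2^{p-1}.
\end{equation}

We show that \eqref{low} is an equality for all large $p$, in every dimension and for each of the three possible
values of $\gamma$, as soon as $|p-d/2|$ and $|q-q_*|$ are not exponentially small in $p$. It is also an equality
for any fixed $q>p>2$ in large dimension, and the threshold $2$ is sharp. When $p$ is large and $2p\geq d+1$, we go
further and compute the maximum of $\E[\cT_p(\mu_N,\mu)]$ over the laws on the unit ball, for every $N$.
This maximum does not depend on $d$.

\vip

Upper bounds like \eqref{FG} usually come from multiscale partitions, see Dudley \cite{d}, Boissard-Le Gouic \cite{blg},
Le Gouic \cite{lg} and Weed-Bach \cite{wb}. Lei \cite{l} obtained constants that stay bounded as $d\to\infty$, and
Kloeckner \cite{k} gave explicit ones on the cube. Concerning the worst law, Boedihardjo \cite[Corollary 1.15]{bo}
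determines $\sup_\mu\E[\cT_p(\mu_N,\mu)]^{1/p}$, on any compact metric space, up to a factor of order $p\log N$.
Cohen-Tegn\'er-Wiesel \cite{ctw} study the laws on $[0,1]$ that asymptotically maximize the quantiles of
$\cT_1(\mu_N,\mu)$. None of these works identifies $C^*_{d,p,q}$.

\vip

The usual method charges the diameter of a cell for each unit of unmatched mass. When $p$ is close to $d/2$,
every scale then contributes at least a constant times $2^pN^{-1/2}$ to the bound, however well the partitions are chosen.
We use that two points of a Euclidean ball whose distance is nearly the diameter are nearly antipodal.
This allows us to shorten the long moves, so that all the scales together cost $o(2^p)N^{-\gamma}$,
except for the mass that has to cross one hyperplane.

\vip

Several tools are borrowed. The decomposition into shells comes from \cite{dss,fg,f}, and transport with a penalty for
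unmatched mass is studied in Caffarelli-McCann \cite{cm}. Lemma \ref{tree} is a geometric version of the successive
refinement of Gaussian sources, see Equitz-Cover \cite{ec}, which we prove by the standard truncated second moment method for
branching random walks. We separate points by random hyperplanes as in Goemans-Williamson \cite{gw}.

\section{Main results}

\subsection{Basic notation}
Balls $B(z,R)$ are closed and $B=B(0,1)$. For a cost function $c$, we write $\cT_c$ for the corresponding transport cost.
For a finite measure $\nu$, we denote by $\|\nu\|$ its mass, by $\nu(f)$ the integral of $f$, and we set
$\nu^G=\nu|_G/\nu(G)$. Terms involving $\nu^G$ are omitted when $\nu(G)=0$. For $S$ a Binomial$(N,u)$ random variable,
$$
b_N(u)=\E\Big[\Big|\frac SN-u\Big|\Big]\qquad\hbox{and}\qquad \beta_N=\max_{u\in[0,1]}b_N(u).
$$

\subsection{The optimal constant}

\begin{thm}\label{mr}
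There are absolute constants $p_0>2$ and $\eta_0>0$ such that the following holds.
\vip
(i) Let $d\geq1$, $q\geq p\geq p_0$ and $N\geq1$ satisfy
\begin{equation}\label{adm}
\min\{|p-d/2|,|q-q_*|\}\geq e^{-\eta_0p}\qquad\hbox{or}\qquad \log N\leq e^{\eta_0p}.
\end{equation}
Then for all $\mu\in\cP(\rd)$,
$$
\E[\cT_p(\mu_N,\mu)]\leq 2^{p-1}[\cM_q(\mu)]^{p/q}N^{-\gamma}.
$$
In particular, $C^*_{d,p,q}=2^{p-1}$ under the first condition in \eqref{adm}.
\vip
(ii) For any $q>p>2$, there is $d_0(p,q)$ such that $C^*_{d,p,q}=2^{p-1}$ for all $d\geq d_0(p,q)$.
\vip
(iii) If $p\in(0,2]$, $d\geq3$ and $q\geq q_*$, then $C^*_{d,p,q}>2^{p-1}$.
\end{thm}

\subsection{The worst laws on a ball}

\begin{thm}\label{mr2}
With the same constants, let $p\geq\max\{p_0,d/2\}$ and $N\geq1$. Assume that $p\geq d/2+e^{-\eta_0p}$ or that
$\log N\leq e^{\eta_0p}$. Then
$$
\max_{\mu\in\cP(B)}\E[\cT_p(\mu_N,\mu)]=2^p\beta_N .
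$$
The maximizers are exactly the laws $u\delta_e+(1-u)\delta_{-e}$ with $|e|=1$ and $b_N(u)=\beta_N$.
\end{thm}

\subsection{Comments}
In \cite[Theorem 1]{f}, the constant is written $2^p\kappa^{(2)}_{d,p}\theta^{(2)}_{d,p,q}$, with
$\theta^{(2)}_{d,p,q}\geq1$. One has $\kappa^{(2)}_{d,p}\geq2^{p-1}$ when $p>d/2$, and $\kappa^{(2)}_{d,p}\to4^p$ as $d\to\infty$.
In the range of Theorem \ref{mr}-(i)-(ii), the product $\kappa^{(2)}_{d,p}\theta^{(2)}_{d,p,q}$ can be replaced by $1/2$ and by
nothing smaller. In particular, there is no loss in passing from the compact to the non compact case.

\vip

De Moivre's identity gives $b_N(u)=2\max_{1\leq k\leq N}\binom{N-1}{k-1}u^k(1-u)^{N+1-k}$, whence
$$
\beta_N=2\max_{1\leq k\leq N}\binom{N-1}{k-1}\frac{k^k(N+1-k)^{N+1-k}}{(N+1)^{N+1}}.
$$
Thus $\beta_1=1/2$, $\beta_2=8/27$, $\beta_3=1/4$ and $\beta_N\sim(2\pi N)^{-1/2}$. For $N=2$, the worst laws have weights
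$1/3$ and $2/3$.

\vip

The conclusion of Theorem \ref{mr2} fails for large $N$ if $p<d/2$, since the uniform law then has a cost of order $N^{-p/d}$.
Some lower bound on $p$ is also needed. For the uniform law on the vertices of an equilateral triangle inscribed in the unit
circle, $\E[\cT_p(\mu_N,\mu)]=\frac32 3^{p/2}b_N(1/3)\sim3^{p/2}(\pi N)^{-1/2}$, which exceeds $2^p\beta_N$ for large $N$ if $p\leq2.4$.

\vip

An exponentially thin window around $q_*$ has to be excluded. Indeed, let $p\geq\max\{1,d/2\}$, $q\in(2p,2p+1]$ and
$n=\lfloor1/(q-2p)\rfloor$. Put the mass $2^{-kq}/n$ at $2^ke$ for $k=1,\dots,n$, and the remaining mass at $0$, so that $\cM_q(\mu)=1$.
The numbers $u_k=\mu(\{|x|\geq2^k\})$ belong to $[2^{-kq}/n,1/2]$. Counting the mass that crosses each gap, we get
$\E[\cT_p(\mu_N,\mu)]\geq\sum_k2^{(k-1)p}b_N(u_k)$. Letting $N\to\infty$,
$$
C^*_{d,p,q}\geq\sum_{k=1}^n2^{(k-1)p}\sqrt{\frac{2^{-kq}}{\pi n}}\geq2^{-p}\sqrt{\frac n{2\pi}},
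$$
and this is larger than $2^{p-1}$ if $q-2p\leq16^{-p}/2$.

\vip

Our results have three limitations. We do not compute $p_0$ and $d_0$, and the proof would give a very large $p_0$.
We do not find the optimal constant when $p\leq2$. Finally, when $p=d/2$, we only reach the sample sizes $N\leq\exp(e^{\eta_0p})$.

\subsection{Plan of the paper}
Section \ref{prel} gathers some classical facts. We build partitions of the ball in Section \ref{part} and use them in Section
\ref{trunc} to bound a truncated cost. The truncation is removed in Section \ref{half}.
Theorem \ref{mr}-(i) is proved in Section \ref{conc1}, Theorem \ref{mr2} in Section \ref{conc2}, and
Theorem \ref{mr}-(ii)-(iii) in Section \ref{fixed}.

\section{Preliminaries}\label{prel}

We fix once and for all $\tau=\sqrt{4-10^{-4}}$ and a number $a>1$ such that $\tau a^8<2$.
Until Section \ref{fixed}, $C$ denotes an absolute constant. By the parallelogram identity,
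\begin{equation}\label{geo}
|x|,|y|\leq R\ \hbox{ and }\ |x-y|\geq\tau R\quad\Longrightarrow\quad|x+y|\leq R/100\ \hbox{ and }\ |x|\geq0.99R.
\end{equation}
Let $\vartheta\in[0,\pi]$ be the angle between $x$ and $y$, with $\vartheta=0$ if one of them vanishes, and let
$H=\{z:\ps ze\geq0\}$ with $e$ uniform on the sphere. Then
\begin{equation}\label{angle}
|x-y|\leq(|x|\lor|y|)\max\{1,2\sin(\vartheta/2)\}\qquad\hbox{and}\qquad\PP(\ind_H(x)=\ind_H(y))\leq1-\vartheta/\pi.
\end{equation}

If $\chi:\rr\to\rr$ is $K$-Lipschitz and $\phi:\rd\to\rd$ is bounded, symmetrization and the contraction principle
\cite[Chapter 4]{lt} give
\begin{equation}\label{rad}
\E\Big[\sup_{|v|\leq1}(\mu_N-\mu)\big(\chi(\ps{\phi}{v})\big)\Big]\leq2K\sqrt{\mu(|\phi|^2)/N}.
\end{equation}

Let $(G_i)$ be a countable partition and assume that $c(x,y)\leq w_i+w_j$ on $G_i\times G_j$. Matching the common mass inside
each $G_i$ and the rest arbitrarily, as in \cite[Lemma 6]{f}, we find
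\begin{equation}\label{split}
\cT_c(\mu_N,\mu)\leq\sum_i\mu_N(G_i)\cT_c(\mu_N^{G_i},\mu^{G_i})+\sum_iw_i|\mu_N(G_i)-\mu(G_i)|.
\end{equation}
Given that $N\mu_N(G)=n$, the measure $\mu_N^G$ has the law of the empirical measure $(\mu^G)_n$. Hence if $\theta\in[0,1/2]$ and
$\E[\cT_c((\mu^G)_n,\mu^G)]\leq An^{-\theta}$ for all $n\leq N$, Jensen's inequality yields
\begin{equation}\label{jen}
\E[\mu_N(G)\cT_c(\mu_N^G,\mu^G)]\leq A\,\mu(G)^{1-\theta}N^{-\theta}.
\end{equation}
We also have, for $\theta\in[0,1/2]$,
\begin{equation}\label{bin}
b_N(u)\leq\min\big\{2u,\sqrt{u(1-u)/N}\big\}\leq2u^{1-\theta}N^{-\theta}.
\end{equation}

The case $N=1$ of Theorem \ref{mr} is a known inequality of Clarkson type. We recall a proof, because we need the equality cases.

\begin{lem}\label{one}
Let $p>2$ and $V(x)=|x|^{p/2-1}x$. Then $|x-y|^p\leq2^{p-2}|V(x)-V(y)|^2$, and the inequality is strict unless $y=\pm x$.
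Consequently, $\E[\cT_p(\mu_1,\mu)]\leq2^{p-1}\cM_p(\mu)$.
\end{lem}

\begin{proof}
Fix $s=|x|$ and $t=|y|$. The right hand side minus the left hand side is a concave function of $\cos\vartheta$, strictly concave if $st>0$.
Its values at the endpoints are $2^{p-2}(s^{p/2}\pm t^{p/2})^2-|s\pm t|^p$. They vanish if $s=t$ and are positive otherwise,
by strict convexity and superadditivity of $s\mapsto s^{p/2}$. Finally, $\E[|V(X_1)-V(X_2)|^2]\leq2\cM_p(\mu)$.
\end{proof}

\section{Nested partitions of the ball}\label{part}

A {\it hierarchy} with radii $R_0,\dots,R_k$ is a family of finite nested Borel partitions $\cQ_0=\{B\},\cQ_1,\dots,\cQ_k$ of $B$
such that each cell of $\cQ_\ell$ is contained in a ball of radius $R_\ell$.

\vip

By Rogers \cite{r} and Verger-Gaugry \cite{vg}, see \cite[Section 2]{f}, there are numbers $K_d\geq1$ with $K_d^{1/d}\to1$ such that for all
$\rho\in(0,1]$, one can cover $B$ by at most $K_d\rho^{-d}$ balls of radius $\rho$ centered in $B$.
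Given $1\geq\rho_1\geq\dots\geq\rho_j$, take such a covering for each $\rho_\ell$. Attach each point of $B$ to a center of level $j$ that covers it,
and each center of level $\ell\geq2$ to a center of level $\ell-1$ that covers it. This classical construction, used in \cite{lg,f}, gives a hierarchy with
\begin{equation}\label{coarse}
|\cQ_\ell|\leq K_d\rho_\ell^{-d}\qquad\hbox{and}\qquad R_\ell=\rho_\ell+\dots+\rho_j,\qquad\ell=1,\dots,j.
\end{equation}
It loses a large factor on the radii when consecutive scales are close. The next lemma avoids this loss over exponentially many levels.

\begin{lem}\label{tree}
There is $\eta_1>0$ such that for all large $d$, there are $r\in[(1+a)/2,a]$ and a hierarchy of depth $n=\lceil e^{\eta_1d}\rceil$
with $R_\ell=r^{-\ell}$ and $|\cQ_\ell|\leq r^{d(\ell+2)}$ for all $\ell=0,\dots,n$.
\end{lem}

\begin{proof}
Put $\e=(a-1)/2$. For $d$ large, we choose $r\in[1+\e,a]$ such that $M=r^d$ is an integer. Let $h=n+1$ and $s_\ell=r^{-2\ell}/d$.
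Consider an $M$-ary tree of depth $h$. We place its root at $0$, and each vertex of generation $\ell$ at the position of its parent
plus an independent centered Gaussian vector with covariance $(s_{\ell-1}-s_\ell)I_d$. For a leaf $v$, let $Z_\ell(v)$ be the position of its
ancestor of generation $\ell$. We say that $v$ {\it follows} $x\in B$ if
$$
|x|^2-\e\leq r^{2\ell}|x-Z_\ell(v)|^2\leq1+\e\qquad\hbox{for all $\ell=0,\dots,h$}.
$$

{\it Step 1.} We fix $x\in B$ and show that some leaf follows $x$ with probability at least $\varpi=e^{-\e d/2}/(2h+2)$.
With $g_s$ the centered Gaussian density with covariance $sI_d$,
$$
Y_\ell(v)=\frac{g_{s_\ell}(x-Z_\ell(v))}{g_{s_0}(x)}=M^\ell\exp\Big(\frac d2\big[|x|^2-r^{2\ell}|x-Z_\ell(v)|^2\big]\Big)
$$
is a martingale with mean $1$. Under the probability measure $Y_h(v)\cdot\PP$, the vector $r^\ell(x-Z_\ell(v))$ is Gaussian with mean
$r^{-\ell}x$ and covariance $(1-r^{-2\ell})I_d/d$. Its squared norm has a mean in $[|x|^2,1]$, and deviates from this mean by more than $\e$ with probability
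at most $Ce^{-\eta d}$, where $\eta>0$ is absolute. Let $A_v$ be the event that $v$ follows $x$. If $\eta_1<\eta$ and $d$ is large, a union bound over $\ell$ shows that
$$
W=M^{-h}\sum_vY_h(v)\ind_{A_v}
$$
satisfies $\E[W]\geq1/2$. There are at most $M^{h-\ell}$ leaves $w$ whose last common ancestor with $v$ is in generation $\ell$.
For such a leaf, the conditional expectation of $Y_h(w)$ given the branch of $v$ is $Y_\ell(v)$, which is at most $M^\ell e^{\e d/2}$ on $A_v$.
Hence $\E[W^2]\leq(h+1)e^{\e d/2}\E[W]$, and $\PP(W>0)\geq\E[W]^2/\E[W^2]\geq\varpi$.

\vip

{\it Step 2.} We take $M$ independent trees and an $(\e r^{-h}/2)$-net of $B$ with at most $e^{Chd}$ points.
If $2\eta_1<\log(1+\e)-\e/2$, then $e^{Chd}e^{-M\varpi}<1$ for $d$ large. We may thus fix a realization in which each point of the net is followed by some leaf.
Through a nearest point of the net, we attach to each $y\in B$ a leaf $v$ such that
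$$
|y-Z_\ell(v)|\leq(\sqrt{1+\e}+\e/2)r^{-\ell}\leq r^{1-\ell}\qquad\hbox{for all $\ell\leq h$}.
$$
For $\ell=1,\dots,n$, we define $\cQ_\ell$ by grouping the points whose leaves have the same ancestor in generation $\ell+1$.
There are at most $M\cdot M^{\ell+1}$ such ancestors.
\end{proof}

\section{Upperbound of a truncated transport cost}\label{trunc}

The point of the following lemma is that a cell of radius $R$ is charged $(\tau R)^p$ instead of $(2R)^p$. For a partition $\cQ$, we put
$\cE(\cQ)=\sum_{F\in\cQ}\mu(F)\iint|x-y|^p\mu^F(\dd x)\mu^F(\dd y)$.

\begin{lem}\label{chain}
Consider $p>0$, a finitely supported $\mu\in\cP(B)$ and a hierarchy of depth $k$. Let $c(x,y)=(|x-y|\land\tau R_0)^p$ and
$\Sigma=\sum_{\ell=1}^kR_{\ell-1}^p\sqrt{|\cQ_\ell|/N}$. Then
\begin{equation}\label{ch1}
\E[\cT_c(\mu_N,\mu)]\leq2(\tau R_k)^p+5\tau^p\Sigma.
\end{equation}
If $k\geq1$ and $R_k\leq R_{k-1}$, we also have
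\begin{equation}\label{ch2}
\E[\cT_c(\mu_N,\mu)]\leq\cE(\cQ_k)+6\tau^p\Sigma.
\end{equation}
\end{lem}

\begin{proof}
For a cell $F$ and $\lambda>0$, let
$$
\cU_\lambda(F)=\min_\xi\Big\{\int|x-y|^p\xi(\dd x,\dd y)+\lambda(\|\sigma\|+\|\sigma'\|)\Big\}.
$$
Here $\xi$ runs over the nonnegative measures whose marginals $\xi_1,\xi_2$ are such that the residuals
$\sigma=\mu_N|_F-\xi_1$ and $\sigma'=\mu|_F-\xi_2$ are nonnegative.

\vip

{\it Step 1.} Assume that $F\subset B(z,R)$ and let $\xi$ be optimal for $\lambda=(\tau R)^p$. We set $\chi(t)=(-1)\lor((2t)\land1)$ and
$\psi_v=\chi(\ps{\cdot-z}{v}/R)$, and we show that
\begin{equation}\label{res}
\|\sigma\|+\|\sigma'\|\leq D(F):=|\mu_N(F)-\mu(F)|+\sup_{|v|\leq1}(\mu_N-\mu)(\ind_F\psi_v).
\end{equation}
We may take $z=0$. The claim is clear if one of the residuals vanishes. Otherwise, let $x$ be an atom of $\sigma$ and $y$ an atom of $\sigma'$.
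Adding a small mass at $(x,y)$ does not improve $\xi$, so that $|x-y|^p\geq2\lambda$. If $(x',y')$ is an atom of $\xi$, removing a small mass
from $(x',y')$ and adding it at both $(x,y')$ and $(x',y)$ does not improve $\xi$, so that $|x-y'|^p+|x'-y|^p\geq2\lambda$. Hence
$$
|x-y|\geq\tau R\qquad\hbox{and}\qquad|x-y'|\lor|x'-y|\geq\tau R.
$$
Fix an atom $x_0$ of $\sigma$ and put $B_\pm=B(\pm x_0,R/50)$. By \eqref{geo}, $|x_0|\geq0.99R$, the measure $\sigma$ is carried by $B_+$, the measure $\sigma'$ is carried by $B_-$,
and each atom $(x',y')$ of $\xi$ satisfies $x'\in B_+$ or $y'\in B_-$. With $v=x_0/|x_0|$, we have $\psi_v=\pm1$ on $B_\pm$ and $|\psi_v|\leq1$, whence
$$
(\mu_N-\mu)(\ind_F\psi_v)=\|\sigma\|+\|\sigma'\|+\int[\psi_v(x')-\psi_v(y')]\xi(\dd x',\dd y')\geq\|\sigma\|+\|\sigma'\|.
$$

{\it Step 2.} Let $\lambda_\ell=(\tau R_\ell)^p$ and $U_\ell=\sum_{F\in\cQ_\ell}\cU_{\lambda_\ell}(F)$. In each cell of $\cQ_{\ell-1}$, we may use the sum of
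the optimal plans of the cells of $\cQ_\ell$ that it contains. By \eqref{res},
$$
U_{\ell-1}\leq U_\ell+\lambda_{\ell-1}\sum_{F\in\cQ_\ell}D(F).
$$
We have $\E[D(F)]\leq5\sqrt{\mu(F)/N}$ by \eqref{rad} and \eqref{bin}, and $\sum_{F\in\cQ_\ell}\sqrt{\mu(F)}\leq\sqrt{|\cQ_\ell|}$.
Since $c\leq\lambda_0$, we also have $\cT_c(\mu_N,\mu)\leq U_0$. Consequently, $\E[\cT_c(\mu_N,\mu)]\leq\E[U_k]+5\tau^p\Sigma$.
The choice $\xi=0$ gives $U_k\leq2\lambda_k$, whence \eqref{ch1}. The choice $\xi=(\mu_N(F)\land\mu(F))\,\mu_N^F\otimes\mu^F$ gives
$\E[U_k]\leq\cE(\cQ_k)+\lambda_k\sqrt{|\cQ_k|/N}$, whence \eqref{ch2}.
\end{proof}

Since the costs are uniformly continuous on $B\times B$, any bound of $\E[\cT_c(\mu_N,\mu)]$ that is uniform over the finitely supported
$\mu\in\cP(B)$ extends to $\cP(B)$.

\begin{set}\label{sss}
We put $\eta_0=\min\{\eta_1/2,\log a\}$ and $L=e^{\eta_0p}\leq a^p$. We assume that $p$ is larger than a suitable absolute constant, that $q\geq p$, and
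that \eqref{adm} holds. We write $o(1)$ for a quantity that tends to $0$ as $p\to\infty$, uniformly in all the other parameters and in the laws involved.
\end{set}

Note that \eqref{adm} remains true when $N$ is replaced by any $n\leq N$.

\begin{lem}\label{ball}
In Setting \ref{sss}, with $c(x,y)=(|x-y|\land\tau)^p$, for all $\mu\in\cP(B)$,
$$
\E[\cT_c(\mu_N,\mu)]\leq C(\tau a^6)^pN^{-\gamma_0}.
$$
\end{lem}

\begin{proof}
We may assume that $d\geq p$: otherwise, we embed $\rd$ in $\rr^{\lceil p\rceil}$, which keeps $\gamma_0=1/2$ and $p-d/2\geq1$.
We take $r$ and $n$ from Lemma \ref{tree}. Since $d$ is large and $n/L\geq e^{\eta_1d/2}$,
\begin{equation}\label{large}
K_d\leq r^d,\qquad d\log r\geq1,\qquad n\geq2dL,\qquad\Big(\frac r{r-1}\Big)^pr^{-n/L}\leq1.
\end{equation}
Let $k\geq0$ be the largest integer with $r^{d(k+3)}\leq N$, and $k=0$ if there is none. Then $r^{-k}\leq r^4N^{-1/d}$. By \eqref{ch1}, it suffices to find a
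hierarchy with $R_0=1$, $R_k=r^{-k}$ and $\Sigma\leq CLr^{5p}N^{-\gamma_0}$. For $\ell=1,\dots,k$, the numbers $t_\ell=r^{-p(\ell-1)}\sqrt{r^{d(\ell+3)}/N}$ satisfy
$$
t_\ell\leq r^{5p}N^{-\gamma_0}\times\begin{cases}r^{-\ell(p-d/2)}&\hbox{if $p\geq d/2$},\\ r^{-(k-\ell)(d/2-p)}&\hbox{if $p\leq d/2$}.\end{cases}
$$

{\it Case 1: $\log N\leq L$.} Then $k\leq L\leq n$ and Lemma \ref{tree} gives $\Sigma\leq\sum_\ell t_\ell\leq Lr^{5p}N^{-\gamma_0}$.

\vip

{\it Case 2: $p-d/2\geq1/L$.} We use Lemma \ref{tree}, then its rescaled version inside each cell of level $n$, and so on.
We get $R_\ell=r^{-\ell}$ and $|\cQ_\ell|\leq r^{d(\ell+2\lceil\ell/n\rceil)}$. By \eqref{large},
$$
\Sigma\leq\sum_\ell t_\ell r^{d\ell/n}\leq r^{5p}N^{-\gamma_0}\sum_\ell r^{-\ell/(2L)}\leq CLr^{5p}N^{-\gamma_0}.
$$

{\it Case 3: $d/2-p\geq1/L$.} Let $j=(k-n)_+$. We use \eqref{coarse} with $\rho_\ell=r^{-\ell}$ for the levels $1,\dots,j$, and then Lemma \ref{tree}
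inside each cell of $\cQ_j$. We get $|\cQ_\ell|\leq r^{d(\ell+3)}$ for all $\ell$, with $R_\ell=r^{-\ell}$ if $\ell\geq j$ and $R_\ell\leq r^{-\ell}r/(r-1)$ if $\ell<j$. Hence
$$
\Sigma\leq\sum_{\ell=j+1}^kt_\ell+\Big(\frac r{r-1}\Big)^p\sum_{\ell=1}^jt_\ell\leq CLr^{5p}N^{-\gamma_0}\Big[1+\Big(\frac r{r-1}\Big)^pr^{-n/L}\Big],
$$
and we conclude by \eqref{large}.
\end{proof}

We now turn to the non compact case, with the cost
$$
\tilde c(x,y)=\big(|x-y|\land[\tau\max\{1,|x|,|y|\}]\big)^p.
$$

\begin{prop}\label{bulk}
In Setting \ref{sss}, if $\cM_q(\mu)\leq1$, then
$$
\E[\cT_{\tilde c}(\mu_N,\mu)]\leq C(\tau a^8)^pN^{-\gamma}=o(1)2^pN^{-\gamma}.
$$
\end{prop}

\begin{proof}
Let $G_0=B$, $G_i=\{a^{i-1}<|x|\leq a^i\}$ for $i\geq1$, and $m_i=\mu(G_i)$. We apply \eqref{split} with $w_i=(\tau a^i)^p$, Lemma \ref{ball} in $B(0,a^i)$,
and \eqref{jen}-\eqref{bin} with $\theta=0$ and $\theta=\gamma_0$. This gives
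$$
\E[\cT_{\tilde c}(\mu_N,\mu)]\leq C(\tau a^6)^p\sum_{i\geq0}a^{ip}\min\{m_i,m_i^{1-\gamma_0}N^{-\gamma_0}\}.
$$
The term $i=0$ of the sum is at most $N^{-\gamma}$. Let $j\geq0$ be the smallest integer with $a^{qj}\geq N$. The terms $i>j$ contribute at most
$a^p\int_{|x|^q\geq N}|x|^p\mu(\dd x)\leq a^pN^{-\gamma}$. For $1\leq i\leq j$, since $m_i\leq a^{-q(i-1)}$, the $i$-th term is at most
$$
a^pN^{-\gamma_0}a^{(i-1)(1-\gamma_0)(q_*-q)}.
$$
These bounds form a geometric progression, and each of them is at most $a^pN^{-\gamma}$ because $1\leq a^{q(i-1)}\leq N$.
By \eqref{adm}, either $j\leq CL$, or the logarithm of the ratio is at least $(\log a)/(2L)$ in absolute value.
Their sum is thus at most $CLa^pN^{-\gamma}\leq Ca^{2p}N^{-\gamma}$.
\end{proof}

\section{Reduction to the mass crossing one hyperplane}\label{half}

\begin{prop}\label{key}
In Setting \ref{sss}, if $\cM_q(\mu)\leq1$, there is a half-space $H$ such that, with $u=\mu(H)$ and
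$I=\iint|x-y|^p\mu^H(\dd x)\mu^{H^c}(\dd y)$,
$$
\E[\cT_p(\mu_N,\mu)]\leq b_N(u)I+o(1)2^pN^{-\gamma}.
$$
\end{prop}

\begin{proof}
By scaling, and since $100^{p/q}\leq100$, we may assume that $\cM_q(\mu)\leq1/100$. Then $\mu(B^c)\leq1/100$ and $\cM_p(\mu)\leq1$.
Given $H$ and couplings $\xi_G$ of $\mu_N^G$ and $\mu^G$, for $G\in\{H,H^c\}$, the measure
\begin{equation}\label{cpl}
\sum_G(\mu_N(G)\land\mu(G))\xi_G+(\mu_N(H)-u)_+\,\mu_N^H\otimes\mu^{H^c}+(u-\mu_N(H))_+\,\mu_N^{H^c}\otimes\mu^H
\end{equation}
is a coupling of $\mu_N$ and $\mu$. Conditioning on $\mu_N(H)$, we see that the expected cost of the last two terms, for $|x-y|^p$, is $b_N(u)I$.
We prove two bounds, for two choices of $H$:
\begin{align}
\E[\cT_p(\mu_N,\mu)]&\leq b_N(u)I+o(1)2^pN,\label{smallN}\\
\E[\cT_p(\mu_N,\mu)]&\leq b_N(u)I+o(1)2^pN^{-\gamma}+C2^pe^{-N/C}.\label{largeN}
\end{align}
They imply the result: given $\e>0$, choose $N_0$ such that $Ce^{-N/C}\leq\e N^{-1/2}$ for $N>N_0$, and use \eqref{smallN} if $N\leq N_0$ and \eqref{largeN} otherwise.

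\vip

{\it Step 1.} We prove \eqref{smallN}, taking product couplings for $\xi_G$. Since $\E[\mu_N(G)\land\mu(G)]\leq N\mu(G)^2$,
the expected cost of the sum in \eqref{cpl} is at most
$$
N\iint|x-y|^p\ind_{\{\ind_H(x)=\ind_H(y)\}}\mu(\dd x)\mu(\dd y).
$$
By \eqref{angle}, the average of this quantity over the half-spaces through $0$ is at most
$$
2^{p+1}N\sup_{\vartheta\in[0,\pi]}(1-\vartheta/\pi)\max\{1/2,\sin(\vartheta/2)\}^p=o(1)2^pN.
$$

{\it Step 2.} For \eqref{largeN}, we choose a unit vector $e$ maximizing $\Phi(v)=\int_B|\ps zv|\mu(\dd z)$, and $H=\{z:\ps ze\geq0\}$.
We put $\varphi_v(z)=\ps zv_+\ind_B(z)+\ind_{B^c}(z)$ and
$$
\Delta=\sup_{|v|\leq1}(\mu_N-\mu)(\varphi_v).
$$
By \eqref{rad}, $\E[\Delta]\leq2/\sqrt N$. Changing one $X_i$ changes $\Delta$ by at most $1/N$, so that the bounded differences inequality gives
$\PP(\Delta>0.05\,|\,X_1)\leq Ce^{-N/C}$. Since $\cT_p(\mu_N,\mu)\leq2^p[\cM_p(\mu_N)+\cM_p(\mu)]$, we get by symmetry
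\begin{equation}\label{bad}
\E[\cT_p(\mu_N,\mu)\ind_{\{\Delta>0.05\}}]\leq C2^pe^{-N/C}.
\end{equation}

{\it Step 3.} Let $\xi^*$ be an optimal coupling for $\cT_p(\mu_N,\mu)$. By Kantorovich duality \cite[Theorem 5.10]{v}, there are $f$, defined on
$\{X_1,\dots,X_N\}$, and $g\in L^1(\mu)$ such that $f(x)-g(y)\leq|x-y|^p$ for all $x,y$, with equality $\xi^*$-a.e. We show that if $\Delta\leq0.05$,
\begin{equation}\label{eff}
f(x)-g(y)\leq2\tilde c(x,y)\qquad\hbox{whenever $\ind_H(x)=\ind_H(y)$}.
\end{equation}
Assume that $f(x)-g(y)>2\tilde c(x,y)$, and let $R=\max\{1,|x|,|y|\}$. Then $|x-y|>\tau R$ and $\tilde c(x,y)=(\tau R)^p$.
For $\xi^*$-a.e. $(x',y')$, we have $f(x')\geq g(y')$, whence
$$
2(\tau R)^p<f(x)-g(y')+f(x')-g(y)\leq|x-y'|^p+|x'-y|^p.
$$
If $x',y'\in B$, we deduce from \eqref{geo} that $|y'+x|\leq R/100$ or $|x'-x|\leq R/50$. With $v=x/|x|$, it follows that
$\varphi_v(x')+\varphi_{-v}(y')\geq0.97$. This inequality also holds if $x'$ or $y'$ is outside $B$. Integrating against $\xi^*$,
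$$
0.97\leq\mu_N(\varphi_v)+\mu(\varphi_{-v})\leq\Delta+\Phi(v)+2\mu(B^c).
$$
Thus $\Phi(e)\geq\Phi(v)\geq0.9$. But $\Phi(v)+\Phi(e)\leq\max_\pm|v\pm e|=\sqrt{2+2|\ps ve|}$, so that $|\ps ve|\geq0.62$.
By \eqref{geo} again, $|\ps xe|\geq0.6R>|x+y|$. Hence $\ps xe\ps ye<0$, which proves \eqref{eff}.

\vip

{\it Step 4.} We take $\xi_G$ optimal for $\tilde c$. The integral of $f(x)-g(y)$ against \eqref{cpl} equals $\cT_p(\mu_N,\mu)$, so that by \eqref{eff},
$$
\E[\cT_p(\mu_N,\mu)\ind_{\{\Delta\leq0.05\}}]\leq b_N(u)I+2\sum_G\E[\mu_N(G)\cT_{\tilde c}(\mu_N^G,\mu^G)].
$$
With $m=\mu(G)$, we have $\cM_q(\mu^G)\leq1/m$ and $\tilde c(x,y)\leq m^{-p/q}\tilde c(m^{1/q}x,m^{1/q}y)$.
By Proposition \ref{bulk} and \eqref{jen}, each term of the last sum is at most $o(1)2^pm^{1-\gamma-p/q}N^{-\gamma}$.
Since $1-\gamma-p/q\geq0$, this and \eqref{bad} give \eqref{largeN}.
\end{proof}

\section{Conclusion under a moment condition}\label{conc1}

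\begin{proof}[Proof of Theorem \ref{mr}-(i)]
We may assume that $\cM_q(\mu)\leq1$ and, by Lemma \ref{one}, that $N\geq2$. By Proposition \ref{key}, it suffices to find an absolute $\kappa<1$ such that
$b_N(u)I\leq(\kappa+o(1))2^{p-1}N^{-\gamma}$. By symmetry, we assume that $0<u\leq1/2$. Minkowski's inequality gives
$I\leq(s+t)^p$, where $s^p=\cM_p(\mu^H)$ and $t^p=\cM_p(\mu^{H^c})$. Let $u_0=8^{-4}/2$.

\vip

{\it Case 1: $u\leq u_0$.} The number $q'=p/(1-\gamma)$ satisfies $p\leq q'\leq\min\{q,2p\}$. Hence $s\leq u^{-1/q'}$ and $t\leq2^{1/q'}$. By \eqref{bin},
$$
N^\gamma b_N(u)I\leq2\big(1+(2u)^{1/q'}\big)^p\leq2\big(1+8^{-2/p}\big)^p=\Big(\frac12+o(1)\Big)2^{p-1}.
$$

{\it Case 2: $u\geq u_0$.} Since $us^p+(1-u)t^p\leq1$, H\"older's inequality gives
$$
I\leq\big(u^{-1/(p-1)}+(1-u)^{-1/(p-1)}\big)^{p-1}=(1+o(1))\frac{2^{p-1}}{\sqrt{u(1-u)}}.
$$
The ratio $b_N(u)\sqrt{N/(u(1-u))}$ is continuous in $u\in[u_0,1/2]$. It is strictly less than $1$ for each $N\geq2$, because $|S-Nu|$ is not constant,
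and it tends uniformly to $\sqrt{2/\pi}$ as $N\to\infty$. Its supremum over $N\geq2$ and $u\in[u_0,1/2]$ is thus less than $1$. We conclude since $\gamma\leq1/2$.
\end{proof}

\section{Conclusion in the compact case}\label{conc2}

The error term of Proposition \ref{key} now has to be removed. We show that, near a two-point law, spreading the mass saves more on the crossing than it costs on each side.

\begin{proof}[Proof of Theorem \ref{mr2}]
Setting \ref{sss} holds with $q=3p$, and $\gamma=1/2$. In this proof, $c(x,y)=(|x-y|/2)^p$, so that
\begin{equation}\label{quad}
c(x,y)\leq\frac{|x-y|^2}4\leq1-\frac{|x+y|^2}4-\frac{1-|y|^2}2\qquad\hbox{for $x,y\in B$}.
\end{equation}
If $\mu=u\delta_z+(1-u)\delta_{-z}$, then $\E[\cT_c(\mu_N,\mu)]=|z|^pb_N(u)$. It thus suffices to consider $\mu\in\cP(B)$ with
$\E[\cT_c(\mu_N,\mu)]\geq\beta_N$ and to show that it has this form.

\vip

{\it Step 1.} For $\rho\in\cP(B)$, let $J(\rho)=\iint c\,\dd\rho\,\dd\rho\leq1$. When Proposition \ref{key} is applied to $\rho$, we have $2^{-p}I\leq1$ and
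$2u(1-u)2^{-p}I\leq J(\rho)$. Hence by \eqref{bin}, for all $n\leq N$,
\begin{equation}\label{J}
\E[\cT_c(\rho_n,\rho)]\leq\big(\sqrt{J(\rho)/2}+o(1)\big)n^{-1/2}\leq n^{-1/2}.
\end{equation}

{\it Step 2.} Here we show that $\mu$ is close to a two-point law. The inequality $\E[|Z|]\geq\E[Z^2]^{3/2}\E[Z^4]^{-1/2}$ gives
$\beta_N\geq b_N(1/2)\geq(12N)^{-1/2}$, as well as
\begin{equation}\label{blow}
b_N(u)\geq C^{-1}N^{-1/2}\qquad\hbox{for $u\in[1/20,19/20]$}.
\end{equation}
Proposition \ref{key}, applied to $\mu$, yields $b_N(u)2^{-p}I\geq(1-o(1))\beta_N$. Thus $2^{-p}I=1-o(1)$ and $u(1-u)\geq1/12-o(1)$.
By \eqref{quad}, the integral of $|x+y|^2+1-|y|^2$ against $\mu^H\otimes\mu^{H^c}$ is $o(1)$. Fixing a suitable $y$ and setting $e=-y/|y|$, we get
$\mu^H(|\cdot-e|^2)=o(1)$, and then $\mu^{H^c}(|\cdot+e|^2)=o(1)$.

Let now $H_+=\{x\in B:\ps xe\geq0\}$ and $H_-=B\setminus H_+$. For $j\in\{+,-\}$, put $u_j=\mu(H_j)$ and $\mu^j=\mu^{H_j}$.
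For $p$ large, $u_j\geq1/20$ and $\mu^\pm(|\cdot\mp e|^2)=o(1)$. Since $|y\mp e|\leq\sqrt2$ on $H_\pm$, we have $c(x,y)\leq0.8^p$ for
$y\in H_\pm$ and $|x\mp e|\leq0.1$. Therefore
\begin{equation}\label{side}
\sup_{y\in H_j}\int c(x,y)\mu^j(\dd x)=o(1).
\end{equation}

{\it Step 3: construction of the coupling.} Let $z_j$ be the mean of $\mu^j$, and set $s(y)=|y+z_{-j}|$ for $y\in H_j$. By \eqref{quad} and Jensen's inequality,
\begin{equation}\label{gain}
\int c(x,y)\mu^{-j}(\dd x)\leq1-s(y)^2/4\qquad\hbox{for $y\in H_j$}.
\end{equation}
Let $m=\kappa/\sqrt N$, where the absolute constant $\kappa\in(0,1/40]$ will be chosen later. We isolate the mass $m$ on which $s$ is the largest, splitting a level set if necessary:
$$
\mu|_{H_j}=\omega_j+(u_j-m)\rho^j,
$$
where $\|\omega_j\|=m$, where $\rho^j$ is a probability measure and where, for some $r_j\geq0$, we have $s\geq r_j$ $\omega_j$-a.e. and $s\leq r_j$ $\rho^j$-a.e.
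Note that $\rho^j\leq2\mu^j$ and that $S_j:=\omega_j(s^2)\geq mr_j^2$.

Let $D_j=(u_j-\mu_N(H_j))_+$ and $t_j=\min\{D_j/m,1\}$. The measure
$$
\alpha_j=t_j\omega_j+(D_j-m)_+\rho^j
$$
has mass $D_j$, and $\mu|_{H_j}-\alpha_j=(1-t_j)\omega_j+w_j\rho^j$ with $0\leq w_j\leq\mu_N(H_j)$. We use the measure
$$
\sum_j\Big[\mu_N^{H_{-j}}\otimes\alpha_j+(1-t_j)\mu_N^{H_j}\otimes\omega_j+w_j\xi_j\Big],
$$
where $\xi_j$ is an optimal coupling of $\mu_N^{H_j}$ and $\rho^j$. It couples $\mu_N$ and $\mu$, because $D_{-j}+u_j-D_j=\mu_N(H_j)$.
Let $A_j=\iint c(x,y)\mu^j(\dd x)\omega_j(\dd y)$. Conditioning on $\mu_N(H_+)$ and using \eqref{gain},
\begin{equation}\label{three}
\E[\cT_c(\mu_N,\mu)]\leq b_N(u_+)+\sum_j\Big(-\frac{\E[t_j]}4S_j+A_j+\E[\mu_N(H_j)\cT_c(\mu_N^{H_j},\rho^j)]\Big).
\end{equation}

{\it Step 4.} We bound the three terms. First, $Y=\sqrt ND_j$ satisfies $\E[Y^2]\leq1/4$ and, by \eqref{blow}, $\E[Y]=\sqrt Nb_N(u_j)/2\geq1/C$.
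By the Cauchy-Schwarz inequality,
$$
\E[t_j]\geq\E[Y\land1]\geq\frac{\E[Y]^2}{\E[Y(Y\lor1)]}\geq\eta_2
$$
for some absolute $\eta_2\in(0,1]$.

Next, we split the integral $A_j$ into three parts, using that $|x-y|\leq s(x)+s(y)$ on $H_j\times H_j$.
The part where $s(y)>1/2$ is $o(1)S_j$ by \eqref{side}. The part where $s(x)\leq s(y)\leq1/2$ is at most $2^{2-p}S_j$.
On the remaining part, $s(x)>s(y)\geq r_j$ and $c(x,y)\leq s(x)^2$. Since $\mu^j\leq20\omega_j$ on $\{s>r_j\}$, this part is at most $20mS_j$. Hence
$$
A_j\leq(20\kappa+o(1))S_j.
$$

Finally, we may generate the sample so that each point of $H_j$ is labelled as coming from $\omega_j$ or from $\rho^j$. We couple the two groups separately with $\rho^j$.
The first one has an expected cost at most $\iint c\,\dd\omega_j\,\dd\rho^j\leq2A_j$. For the second one, $\rho^j$ is carried by a ball of radius $r_j$,
and $J(\rho^j)=o(1)$ by \eqref{side}. Using \eqref{J} with and without rescaling, for $n\leq N$,
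$$
\E[\cT_c((\rho^j)_n,\rho^j)]\leq\min\{r_j^p,o(1)\}n^{-1/2}\leq o(1)r_j^2n^{-1/2},
$$
where the last inequality follows by separating the cases $r_j\leq1/2$ and $r_j>1/2$. As in \eqref{jen}, the second group thus costs at most
$o(1)r_j^2N^{-1/2}\leq o(1)S_j/\kappa$.

\vip

{\it Step 5.} Inserting these bounds in \eqref{three}, we find
$$
\beta_N\leq b_N(u_+)-\Big(\frac{\eta_2}4-60\kappa-\frac{o(1)}\kappa\Big)(S_++S_-).
$$
We choose $\kappa=\eta_2/480$. For $p$ large, this forces $S_+=S_-=0$. Then $r_\pm=0$ and $s=0$ $\mu$-a.e., i.e. $\mu^\pm=\delta_{-z_\mp}$.
Taking means, $z_+=-z_-$, and $\mu$ has the required form.
\end{proof}

\section{The case of a fixed exponent}\label{fixed}

\begin{proof}[Proof of Theorem \ref{mr}-(ii)]
We fix $q>p>2$ and $\e\in(0,1)$ so small that
\begin{equation}\label{eps}
(2^{p/2}+2\e)(\e^p+(1+\e)^p)<2^{p-1}.
\end{equation}
Here $C$ may depend on $p,q,\e$, but not on $d,N,\mu$. We take $d$ large, so that $\gamma=p/d$.

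\vip

{\it Step 1.} We show that there is $h$, independent of $d$, such that any law $\mu$ on a ball of radius $R$ admits a partition $\cQ$ with $|\cQ|\leq2^h$ and
$\cE(\cQ)\leq(2^{p/2}+\e)R^p$. We may assume that the ball is $B$. Define $\vartheta_0\in(\pi/2,\pi)$ by $(2\sin(\vartheta_0/2))^p=2^{p/2}+\e/2$.
For a cell $F$, let $m_F\leq\mu(F)^2$ be the $\mu\otimes\mu$-measure of the pairs in $F\times F$ whose angle exceeds $\vartheta_0$.
Cutting $B$ by $h$ independent random hyperplanes, we obtain from \eqref{angle} a partition with $\sum_Fm_F\leq(1-\vartheta_0/\pi)^h$. Then
$$
\sum_F\frac{m_F}{\mu(F)}\leq\sum_F\sqrt{m_F}\leq[2(1-\vartheta_0/\pi)]^{h/2},
$$
which tends to $0$ as $h\to\infty$. The claim follows, since $\cE(\cQ)\leq2^{p/2}+\e/2+2^p\sum_Fm_F/\mu(F)$.

\vip

{\it Step 2.} We show that for $d$ large, all $\mu\in\cP(B)$ and all $N\geq1$,
\begin{equation}\label{fb}
\E[\cT_p(\mu_N,\mu)]\leq(2^{p/2}+2\e)N^{-p/d}+CN^{-1/2}.
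\end{equation}
We assume that $\mu$ is finitely supported and use \eqref{ch2} with $R_0=2$, for which there is no truncation on $B$. Recall that $(dK_d)^{p/d}\to1$.
If $N\leq dK_d$, it suffices to take $k=1$ and $\cQ_1$ as in Step 1.

Otherwise, let $\rho=(dK_d/N)^{1/d}<1$ and let $j\geq1$ be such that $2^{j-1}\rho\in(1/2,1]$. We use \eqref{coarse} with $\rho_\ell=2^{j-\ell}\rho$, so that
$|\cQ_\ell|\leq2^{-d(j-\ell)}N/d$ and $R_{\ell-1}\leq4\rho_\ell$ for $\ell=1,\dots,j$. We add a last level, with $R_{j+1}=R_j=\rho$, by applying Step 1 in each cell of $\cQ_j$.
Then $\cE(\cQ_{j+1})\leq(2^{p/2}+\e)\rho^p$ and
$$
\Sigma\leq\frac{\rho^p}{\sqrt d}\Big(2^{h/2}+4^p\sum_{i\geq0}2^{i(p-d/2)}\Big)\leq\frac{C\rho^p}{\sqrt d},
$$
whence \eqref{fb}.

\vip

{\it Step 3.} From now on, $\cM_q(\mu)\leq1$. We treat the large values of $N$. Let $r_i=\e(1+\e)^i$, $G_0=B(0,r_0)$, $G_i=\{r_{i-1}<|x|\leq r_i\}$ and $m_i=\mu(G_i)$.
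With $\theta=(1-p/q)/2$, we have $q(1-\theta)>p$, so that
$$
\sum_ir_i^pm_i\leq\e^p+(1+\e)^p\qquad\hbox{and}\qquad\sum_ir_i^pm_i^{1-\theta}\leq C.
$$
If $p/d\leq\theta/2$, H\"older's inequality gives $\sum_ir_i^pm_i^{1-p/d}\leq(\e^p+(1+\e)^p)C^{1/d}$. We now use \eqref{split} with $w_i=(2r_i)^p$, then
\eqref{fb} in $B(0,r_i)$, with $N^{-1/2}$ replaced by $N^{-\theta}$, and \eqref{jen}-\eqref{bin} for each term. We get
$$
N^{p/d}\E[\cT_p(\mu_N,\mu)]\leq(2^{p/2}+2\e)(\e^p+(1+\e)^p)C^{1/d}+CN^{-\theta/2}.
$$
By \eqref{eps}, this is less than $2^{p-1}$ if $d$ is large and $N\geq N_0$, where $N_0$ does not depend on $d$.

\vip

{\it Step 4.} We show that $\E[\cT_p(\mu_2,\mu)]\leq(1-\delta)2^{p-1}$ for some $\delta\in(0,1)$ depending only on $p$.
Let $\hat x=x/|x|$, with $\hat0=0$. The quantity $Q(x,y)=\ps{V(x)}{V(y)}\ps{\hat x}{\hat y}$ is nonnegative, and it is positive when $y=\pm x\neq0$.
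By Lemma \ref{one}, homogeneity, and compactness in the three variables $|x|,|y|,\cos\vartheta$, there is $\delta\in(0,1)$ such that for all $x,y$,
\begin{equation}\label{strict}
2^{2-p}|x-y|^p\leq(1-\delta)(|x|^p+|y|^p)-2\ps{V(x)}{V(y)}+\frac1{12}Q(x,y).
\end{equation}
Let $\phi(x)=\hat x-\int\hat z\,\mu(\dd z)$. Since $\mu(\phi)=0$ and $|\phi|\leq2$, the measure
$$
\sum_{i=1}^2\delta_{X_i}(\dd x)\Big[\frac12+\frac1{16}\ps{\phi(y)}{\phi(X_i)-\phi(X_{3-i})}\Big]\mu(\dd y)
$$
is a coupling of $\mu_2$ and $\mu$. Its expectation has the density $1+\ps{\phi(x)}{\phi(y)}/8\leq3/2$ with respect to $\mu\otimes\mu$.
Let $M$ be the Hilbert-Schmidt norm of the matrix $\mu(V\otimes\phi)$. The integral $\iint Q\,\dd\mu\,\dd\mu$ is the squared Hilbert-Schmidt norm of
$\int V(x)\otimes\hat x\,\mu(\dd x)$, and is thus at most $2M^2+2|\mu(V)|^2$. Integrating \eqref{strict},
$$
2^{2-p}\E[\cT_p(\mu_2,\mu)]\leq2(1-\delta)-2|\mu(V)|^2-\frac{M^2}4+\frac{2M^2+2|\mu(V)|^2}8\leq2(1-\delta).
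$$

{\it Step 5.} For $N\geq2$, the measure $\mu_N$ is the average of the empirical measures of the pairs of sample points. By convexity and Step 4,
$\E[\cT_p(\mu_N,\mu)]\leq(1-\delta)2^{p-1}$. If $N\leq N_0$ and $d$ is large, this is at most $2^{p-1}N^{-p/d}$.
The case $N=1$ is covered by Lemma \ref{one}, and we conclude by \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mr}-(iii)]
If $p<2$, take $N=1$ and $\mu=(1-\e)(\delta_e+\delta_{-e})/2+\e\delta_0$. Then $\cM_q(\mu)\leq1$ and
$\E[\cT_p(\mu_1,\mu)]=2^{p-1}(1-\e)^2+2\e(1-\e)$, which exceeds $2^{p-1}$ for small $\e>0$.

If $p=2$, take $N=2$ and let $\mu$ be uniform on the $d+1$ vertices of a regular simplex inscribed in the unit sphere.
The squared edge length is $2(d+1)/d$, and the mass to be moved is that of the unsampled vertices, whose expectation is $(d/(d+1))^2$. Hence
$C^*_{d,2,q}\geq2^{\gamma_0}\cdot2d/(d+1)$. This exceeds $2$ for $d\geq3$, because $\sqrt2>4/3$ and $2^{2/d}>1+1/d$.
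\end{proof}

\begin{thebibliography}{99}

\bibitem{bo} M.T. Boedihardjo, Optimality of empirical measures as quantizers, arXiv:2508.02615.

\bibitem{blg} E. Boissard, T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance,
Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014).

\bibitem{cm} L.A. Caffarelli, R.J. McCann, Free boundaries in optimal transport and Monge-Amp\`ere obstacle problems, Ann. of Math. 171 (2010).

\bibitem{ctw} S.N. Cohen, M.N.A. Tegn\'er, J. Wiesel, Bounding quantiles of Wasserstein distance between true and empirical measure, arXiv:1907.02006.

\bibitem{dss} S. Dereich, M. Scheutzow, R. Schottstedt, Constructive quantization: approximation by empirical measures,
Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).

\bibitem{d} R.M. Dudley, The speed of mean Glivenko-Cantelli convergence, Ann. Math. Statist. 40 (1969).

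\bibitem{ec} W.H.R. Equitz, T.M. Cover, Successive refinement of information, IEEE Trans. Inform. Theory 37 (1991).

\bibitem{f} N. Fournier, Convergence of the empirical measure in expected Wasserstein distance: non asymptotic explicit bounds in $\rd$, arXiv:2209.00923.

\bibitem{fg} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015).

\bibitem{gw} M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995).

\bibitem{k} B. Kloeckner, Empirical measures: regularity is a counter-curse to dimensionality, arXiv:1802.04038.

\bibitem{lt} M. Ledoux, M. Talagrand, Probability in Banach spaces, Springer, 1991.

\bibitem{lg} T. Le Gouic, Localisation de masse et espaces de Wasserstein, PhD thesis, Toulouse, 2013.

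\bibitem{l} J. Lei, Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces, Bernoulli 26 (2020).

\bibitem{r} C.A. Rogers, Covering a sphere with spheres, Mathematika 10 (1963).

\bibitem{vg} J.L. Verger-Gaugry, Covering a ball with smaller equal balls in $\rr^n$, Discrete Comput. Geom. 33 (2005).

\bibitem{v} C. Villani, Optimal transport, old and new, Springer, 2009.

\bibitem{wb} J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, Bernoulli 25 (2019).

\end{thebibliography}

\end{document}
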